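# Learning Rate Rescaling Beyond the Edge of Stability: Chaos, Acceleration & Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing the gradient accelerates training on power-law problems, but only until the effective learning rate reaches the edge of stability. We prove that a stronger normalization makes the acceleration permanent. We study gradient descent with learning rate $\eta\,(1+(G/\|g\|)^p)$, where $p$ is slightly below $2$. This rule uses no schedule, momentum, memory or randomness. Consider any quadratic loss with an isolated top eigenvalue, in finite or infinite dimension. After a finite burn-in, and for all but an arbitrarily small fraction of the thresholds $G$ in a fixed range, the top mode moves chaotically and the accumulated learning rate grows as $t^{p+o(1)}$. Every other mode, of curvature $\lambda$, then relaxes on the time scale $\lambda^{-1/p}$ instead of $\lambda^{-1}$, up to logarithms. If gradient descent has loss exponent $r$, the loss outside the top mode decays as $t^{-pr+o(1)}$, and one final line search removes the top mode. The exponent $pr$ can be made arbitrarily close to $2r$, the worst-case optimum for first-order methods.

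## 1. Introduction

Adaptive optimizers increase their effective learning rate as gradients shrink. Lavie, Lauditi and Pehlevan [1] isolate this feedback by studying normalized SGD on power-law random features. In continuous time, normalization raises the loss exponent from $r$ to $2r/(1-r)$ when $r<1$. In discrete time the gain is temporary. Even at infinite batch size, the effective learning rate settles at the edge of stability (EoS) [2], and the exponent returns to $r$.

This suggests a general obstruction. Acceleration needs unbounded learning rates. A large learning rate excites the top mode, the excited mode inflates the gradient norm, and the feedback lowers the learning rate again. We therefore ask:

> *Can a learning rate that is a fixed function of the current gradient norm improve the scaling exponent at all late times?*

It can. When the normalization is strong enough, the top mode never settles into an oscillation of period two. It wanders chaotically and occasionally passes very close to zero. Each close passage triggers a very long step, and these steps are frequent enough to accelerate the spectral tail but rare enough to keep it stable.

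Our main contributions are:

- We prove a dimension-free acceleration theorem for a deterministic normalization rule with constant hyperparameters (Theorem 1).
- We determine its loss exponent on power-law problems. It equals $pr$, with matching upper and lower bounds (Corollary 2). At finite width, the dependence on the condition number improves from $\kappa$ to $\kappa^{1/p}$ (Corollary 3).
- We identify the mechanism. At $p=2$ the dynamics of the top mode is exactly solvable and makes the whole spectrum marginally stable. Lowering $p$ slightly stabilizes every other mode (Proposition 4).

The results concern full-batch gradients in exact arithmetic, which corresponds to the deterministic EoS phase of [1].

### 1.1 Related Work

**Acceleration under power-law spectra.** Scheduled momentum doubles the exponent of gradient descent. The rate $t^{-2r}$ is optimal in the worst case over spectra satisfying a source condition [4,5]. On a particular discrete spectrum, conjugate gradients can be faster [5]. Stationary linear methods with infinite memory also approach the exponent $2r$ [6].

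**Acceleration by step sizes.** Chebyshev schedules accelerate gradient descent on quadratics [7,8]. Externally generated steps whose inverses follow the arcsine law attain the accelerated asymptotic rate [9–11]. This is the closest precedent for our mechanism, since at $p=2$ the top mode generates that law by itself. Adaptive methods can also estimate the spectrum and then use Chebyshev steps [12]. For general smooth convex functions, adaptive steps designed for a given horizon were recently shown to beat the silver rate [13]. We know of no earlier accelerated rate for a learning rate that is a fixed function of the gradient norm.

**Chaotic gradient methods.** Relaxed and lagged steepest descent are observed to be much faster than steepest descent, and this has been linked numerically to chaos [14,15]. For the Polyak step size, the slow worst-case orbit is unstable [16]. With an underestimated optimal value, the Polyak step on a scalar quadratic gives a $p=2$ case of our reduced map. It was studied in [17] as an example of non-convergence. Ordinary normalized gradient descent converges to a two-cycle along the top eigenvector [3].

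**Tools.** We use the invariance of Cauchy laws under Boole-type maps [18], the transfer operator method and its perturbation theory [19,20], and twisted operators for exponential moments [21]. The principle that a chaotic invariant set with negative transverse exponents attracts a set of positive measure goes back to [22]. We prove the version needed here, where the map is singular and infinitely many transverse exponents may accumulate at zero.

## 2. Model

Let $H$ be a bounded, positive, injective operator on a Hilbert space. For a quadratic objective with Hessian $H$ and gradient $g$, the excess loss is $L=\frac12\langle g,H^{-1}g\rangle$. We choose units in which the top eigenvalue is $1$, and assume

$$\operatorname{spec}H\subset[0,\gamma]\cup\{1\},\qquad 0<\gamma<1.$$

*Over-normalized gradient descent* is

$$w^{t+1}=w^t-\eta_t\,g^t,\qquad \eta_t=A\big(\|g^t\|/G\big),\qquad A(x):=\eta\,(1+|x|^{-p}). \tag{1}$$

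Here $\eta\in(0,\frac12]$ is a base learning rate and $G>0$ is a threshold. The gradient evolves as

$$g^t=P_t(H)g^0,\qquad P_t(\lambda):=\prod_{s<t}(1-\eta_s\lambda).$$

We write $\tau_t:=\sum_{s<t}\eta_s$ for the effective time, $g_{\rm top}$ for the component of $g$ in the top eigenspace, and $L_\perp:=L-\frac12\|g_{\rm top}\|^2$ for the loss in all other modes.

Let $\Pi_\lambda$ be the spectral projection onto $[0,\lambda]$. A gradient is *$(\varepsilon,r)$-aligned* if $g_{\rm top}\neq0$ and

$$\|\Pi_\lambda g\|^2\le\varepsilon\,\lambda^{1+r}\,\|g_{\rm top}\|^2\qquad(0<\lambda\le\gamma). \tag{2}$$

With some finite $\varepsilon$, this is the usual source condition. The constant can be made small by a *burn-in* at any fixed learning rate $\hat\eta>2$. Indeed, each such step multiplies $\varepsilon$ by at most

$$\big(\max\{1,\hat\eta\gamma-1\}/(\hat\eta-1)\big)^2<1.$$

The infinite-width model of [1] has eigenvalues $k^{-b}$, target coefficients $k^{-a}$ and zero initial weights, with $b>0$ and $2a+b>1$. It satisfies (2) with $\gamma=2^{-b}$ and $r=(2a+b-1)/b$. Gradient descent with a stable constant learning rate has loss $\asymp t^{-r}$ in this model.

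## 3. Discrete-Time Dynamics: Lasting Acceleration

**Theorem 1.** Fix $\eta\in(0,\frac12]$, $\gamma\in(0,1)$ and $r>0$. There is $p_0<2$ such that, for every $p\in(p_0,2)$ and every $\varsigma>0$, there are constants $\varepsilon,c,C>0$ with the following property.

Let $H$ be as above and let $g^0$ be $(\varepsilon,r)$-aligned. For all $G\in[\|g^0\|,2\|g^0\|]$ outside a set of relative Lebesgue measure at most $\varsigma$, the iteration (1) satisfies:

1. For all $t\ge0$ and $0<\lambda\le\gamma$,
$$|P_t(\lambda)|\le C\log^C(e/\lambda)\,\exp\!\big(-c\,t\,\lambda^{1/p}\big).$$
2. For all $t\ge C$,
$$c\,t^p\log^{-4}t\le\tau_t\le C\,t^p\log^4t.$$
3. For all $t\ge C$, some $s\in[t/2,t)$ has $\|g^s_{\rm top}\|\le CG\,t^{-1}\log^2t$.

The constants do not depend on the dimension or on any other feature of $H$ or $g^0$.

The proof is in Appendices A–D. By part 2, the average learning rate grows as $t^{p-1+o(1)}$. It therefore exceeds the classical stability threshold by an unbounded factor.

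**Corollary 2 (scaling law).** Consider the power-law model with any $b>0$ and $2a+b>1$. Take $p\in(p_0,2)$ and $\varsigma>0$, and start (1) after a sufficiently long finite burn-in. For all thresholds in the range of Theorem 1, except a fraction $\varsigma$, and all large $t$,

$$t^{-pr}\log^{-C}t\ \le\ L_\perp^t\ \le\ t^{-pr}\log^Ct .$$

One exact line search from $w^t$ gives total loss at most $L^t_\perp$. Without this extra step,

$$\min_{s\le t}L^s\le t^{-\min\{pr,\,2\}}\log^Ct.$$

*Proof.* The burn-in gives (2) with the required $\varepsilon$. A dyadic band of eigenvalues near $\lambda$ then starts with loss $O(\lambda^r)$. Summing part 1 over these bands gives the upper bound.

For $\lambda\le1/(2\tau_t)$ we have $P_t(\lambda)\ge1-\lambda\tau_t\ge\frac12$. The burn-in multiplier tends to $1$ as $\lambda\to0$, so these modes start with total loss at least $c\tau_t^{-r}$. Part 2 gives the lower bound.

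A step of size $1$ annihilates the top mode and contracts all others. An exact line search does at least as well. The last claim follows from part 3 and the upper bound on $L_\perp$. ∎

**Corollary 3 (finite width).** Let $H$ be finite-dimensional with condition number $\kappa$, for example a random-feature Hessian restricted to its range. Start from any point with $g_{\rm top}\ne0$, and apply Theorem 1 with $r=1$ after a burn-in of $O\big(1+\log(\|w-w^*\|/\|g_{\rm top}\|)\big)$ steps. Outside the exceptional set of thresholds,

$$L^t_\perp\le C\log^C(e\kappa)\,e^{-ct/\kappa^{1/p}}\,L^0_\perp .$$

*Proof.* Since $\|\Pi_\lambda g\|\le\lambda\|w-w^*\|$, condition (2) holds with $r=1$. Apply the burn-in and then part 1. ∎

## 4. The Chaotic Edge of Stability

Suppose for the moment that only the top mode is present. Its gradient coordinate, measured in units of $G$, follows the *reduced map*

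$$f(x)=(1-A(x))\,x=\alpha x-\eta\,\operatorname{sgn}(x)\,|x|^{1-p},\qquad\alpha:=1-\eta. \tag{3}$$

For $p$ near $2$, this map has an invariant probability law $\mu_p$ with a continuous positive density (Appendix A). Hence $\mu_p(A>z)\asymp z^{-1/p}$, and the learning rate has infinite mean.

An infinitesimal mode of curvature $\lambda$ grows at the rate

$$\ell_p(\lambda):=\int\log|1-\lambda A(x)|\,d\mu_p(x).$$

At $p=2$, the law $\mu_2$ is standard Cauchy and $1/A$ is arcsine distributed on $[0,1/\eta]$. In that case $\ell_2(\lambda)=0$ for every $\lambda\in(0,1]$. The next result shows that lowering $p$ breaks this tie in the stable direction, uniformly down to $\lambda=0$.

**Proposition 4.** For every $\eta\in(0,\frac12]$ and $\gamma\in(0,1)$, there are $c>0$ and $p_0<2$ such that

$$\ell_p(\lambda)\le-c\,(2-p)\,\lambda^{1/p}\qquad(p_0<p<2,\ \ 0<\lambda\le\gamma).$$

Appendix B proves this by computing the first-order response at $p=2$. Appendix C turns the average bound into a bound along typical orbits, for all times and all $\lambda$ simultaneously. Appendix D restores the feedback of the other modes on the gradient norm. That feedback is summable when $p(1+r)>2$.

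## 5. Outlook

The loss of acceleration found in [1] depends on the strength of the normalization. With a larger exponent and a base learning rate, the top mode generates long steps whose distribution gives a nearly optimal loss exponent.

The theorem has several limits. We have not computed $p_0$, and our constants deteriorate as $p\to2$. We do not know whether the burn-in can be dropped, or whether the exceptional set of thresholds has measure zero. Minibatch noise puts a floor under the gradient norm, so a stochastic version should require growing batches.

The pure rule $\eta_t\propto\|g^t\|^{-p}$ also remains open. Its top mode recovers from a long step in polynomial rather than logarithmic time. For a large spectral gap, a heuristic count of these excursions suggests $\tau_t\approx t^{\min\{p,\,1/(p-1)\}}$, which is largest at the golden ratio. We have not proved this.

## Appendix A. The Invariant Law of the Reduced Map

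Put $\delta=2-p$. In Appendices A and B, constants may depend on $\eta$ and $\gamma$ but are uniform for small $\delta\ge0$.

We use the coordinate $\xi=\operatorname{arsinh}x$, in which $f$ becomes a map $F$. Both maps send each open half-line increasingly onto $\mathbb R$. Define

$$E:=\partial_\xi F,\qquad K(x):=\min\{|x|^{-1},|x|^{-p}\}.$$

### A.1 Expansion

**Lemma 5.** There are $c_0,\delta_0>0$ such that, if $\delta\le\delta_0$ and $|\sigma_1-1|,|\sigma_2-1|\le\delta_0$, then for all $x\ne0$,

$$(\alpha+\eta\sigma_1|x|^{-p})\sqrt{1+x^2}\ \ge\ (1+c_0K(x))\sqrt{1+x^2(\alpha-\eta\sigma_2|x|^{-p})^2}.$$

*Proof.* Write the claim as $Y\ge(1+c_0K)Z$, and put $U=|x|^{-p}$. Then

$$Y^2-Z^2=(\alpha+\eta\sigma_1U)^2-1+\eta x^2U(\sigma_1+\sigma_2)\big(2\alpha+\eta(\sigma_1-\sigma_2)U\big).$$

For $|x|\ge1$ we have $U\le1\le x^2U$. The right side is then at least $x^2U\,(\eta(3\alpha-1)-O(\delta_0))$. Since $Z^2\le2x^2$ and $K=U$, the claim follows in this range.

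For $|x|\le1$ we have $Y\ge cU$ and $Z\le C|x|U$, so $Y/Z\ge c/|x|$. This proves the claim for $|x|\le c/2$.

On the remaining compact set, $Y^2-Z^2\ge\eta(3\alpha-1)>0$ when $p=2$ and $\sigma_1=\sigma_2=1$. Continuity finishes the proof. ∎

Taking $\sigma_1=p-1$ and $\sigma_2=1$ gives $E\ge1+c_0K$. Direct differentiation gives

$$|\partial_\xi\log A|+|\partial_\xi\log f'|\le CK,\qquad\big|\partial_\xi\log|x|\big|\le C(1+K). \tag{A.1}$$

Since $E=f'\cosh\xi/\cosh F$, it follows that $|\partial_\xi E|\le CE^2$.

Set $\zeta=\min\{c_0/2,1/4\}$ and $W=(1+x^2)^{\zeta/2}$. We have $|f(x)|\le\alpha|x|$ for $|x|\ge1$, and $|f(x)|\le1/|x|$ for $|x|\le1$. Hence there is $\vartheta<1$ such that

$$W\circ f\le\vartheta W\ \text{ on }|x|\ge1,\qquad W\circ f\le(1+K)^\zeta W,\qquad W\circ f\le\vartheta WE. \tag{A.2}$$

For the last inequality on $|x|\le1$, use $K\ge1$ and $(1+K)^\zeta\le1+c_0K/2$.

### A.2 The transfer operator

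Let $\mathcal B$ be the space of signed measures $h\,d\xi$, with $h$ locally absolutely continuous and

$$\|h\|:=\int W\,(|h|+|\partial_\xi h|)\,d\xi<\infty.$$

We have $\sup W|h|\le\|h\|$. Convergence in $\mathcal B$ therefore implies uniform convergence of the densities with respect to $dx$. The unit ball of $\mathcal B$ is precompact in $L^1$. We write $\langle\phi,h\rangle$ for the integral of $\phi$ against the measure.

Let $\mathcal L_p$ be the pushforward by $f$. Thus $\mathcal L_ph$ is the sum of $h/E$ over the two preimages. For $h$ locally absolutely continuous away from $0$, a change of variables gives

$$\int W|\mathcal L_ph|\le\int (W\circ f)|h|,\qquad\int W|\partial_\xi\mathcal L_ph|\le\int(W\circ f)\Big(\frac{|\partial_\xi h|}{E}+C|h|\Big). \tag{A.3}$$

Let $\mathcal C_y$ be the centered Cauchy law of scale $y$ in the variable $x$.

**Lemma 6.** For all small $\delta$, the following hold.

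(a) There is $\vartheta_1<1$ such that $\|\mathcal L_p^nh\|\le C\vartheta_1^n\|h\|$ for every $h\in\mathcal B$ of zero mass.

(b) There is an invariant probability $\mu_p\in\mathcal B$ with everywhere positive density. As $\delta\to0$,

$$\frac{\mu_p-\mathcal C_1}{\delta}\longrightarrow\sum_{n\ge0}\mathcal L_2^nD\quad\text{in }\mathcal B,\qquad D:=-\partial_p\mathcal L_p\mathcal C_1\big|_{p=2}.$$

*Proof.* **A Lasota–Yorke inequality.** By (A.2), the local integrability of $K^\zeta$, and $\sup|h|\le\int|\partial_\xi h|$, for every $\epsilon>0$ we have

$$\int(W\circ f)|h|\le\vartheta\int W|h|+\epsilon\int W|\partial_\xi h|+C_\epsilon\|h\|_{L^1}.$$

Use the equivalent norm $\int W|\partial_\xi h|+M\int W|h|$, choosing first $M$ large and then $\epsilon$ small. By (A.2) and (A.3), $\mathcal L_p$ strictly contracts this norm up to an additive term $C\|h\|_{L^1}$. It does not expand $L^1$. Iterating, we obtain $\vartheta_2<1$ with

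$$\|\mathcal L_p^nh\|\le C\vartheta_2^n\|h\|+C\|h\|_{L^1}. \tag{A.4}$$

**Dependence on $p$.** By the implicit function theorem, the two preimages of a large $X>0$ are

$$v_+=X\,\Gamma_+(p,X^{-p}),\qquad v_-=-X^{-1/(p-1)}\,\Gamma_-(p,X^{-p/(p-1)}),$$

where $\Gamma_\pm$ are smooth and positive near $(2,0)$.

Let $h$ be either $\mathcal C_1$ or smooth and compactly supported. The mass that $\mathcal L_ph$ assigns to $(X,\infty)$ is a smooth function of $(1/v_+,v_-)$ that vanishes at the origin. Its derivatives $\partial_p\partial_\xi^j$ for $j=1,2$ are therefore $O(X^{-1}\log X)$, uniformly in $p\le2$ near $2$. The negative tail is treated in the same way.

By dominated convergence, $p\mapsto\mathcal L_ph$ is $C^1$ into $\mathcal B$. By density and uniform boundedness, $\mathcal L_p\to\mathcal L_2$ strongly on both $\mathcal B$ and $L^1$.

**Mixing at $p=2$.** The map $z\mapsto\alpha z-\eta/z$ sends the upper half-plane into itself. By the Poisson formula, it pushes the Cauchy law with complex parameter $z$ to the Cauchy law with parameter $f(z)$ [18]. It fixes $i$, with derivative $\alpha-\eta\in[0,1)$. By the Schwarz lemma, its iterates converge to $i$. Cauchy densities span a dense subspace of $L^1$. Hence $\mathcal L_2^nh\to0$ in $L^1$ for every $h$ of zero mass.

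**Conclusion.** The two $L^1$ convergences just proved are uniform on precompact sets. By (A.4),

$$\|\mathcal L_p^{2n}h\|\le C\vartheta_2^n\|h\|+C\|\mathcal L_p^nh\|_{L^1}.$$

Take $n$ large and then $\delta$ small. The right side is then at most $\frac12\|h\|$ for every $h$ of zero mass, which proves (a).

It follows that

$$\mu_p:=\lim_n\mathcal L_p^n\mathcal C_1=\mathcal C_1+\sum_{n\ge0}\mathcal L_p^n(\mathcal L_p\mathcal C_1-\mathcal C_1)$$

exists and is an invariant probability. Dominated convergence in this series gives the limit in (b). In particular, the density is positive on $[-1,1]$ for small $\delta$. Every point has a preimage in that interval, so the density is positive everywhere. ∎

## Appendix B. Stability of the Spectral Tail: Proof of Proposition 4

Put

$$u=\Big(\frac{\eta\lambda}{1-\eta\lambda}\Big)^{1/p},\qquad Q_p(s)=\log\big|1-|s|^{-p}\big|.$$

Then $u\le1$, $u\asymp\lambda^{1/p}$, and $\log|1-\lambda A(x)|=Q_p(x/u)-\log(1+u^p)$. We use the elementary identities

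$$\partial_pQ_p(s)=\frac{\log|s|}{|s|^p-1}>0,\qquad\int_{\mathbb R}Q_2=0,\qquad\langle Q_2(\cdot/u),\mathcal C_y\rangle=\log(1+u^2/y^2).$$

The first identity also shows that $Q_p\to Q_2$ in $L^1(\mathbb R)$.

Let $d_p$ be the density of $(\mu_p-\mathcal C_1)/\delta$ with respect to $dx$. It has zero mass, so

$$\ell_p(\lambda)=\log\frac{1+u^2}{1+u^p}-\frac{2u}{\pi}\int_p^2\!\!\int_0^\infty\frac{\log s\;ds\,dp'}{(s^{p'}-1)(1+u^2s^2)}+\delta u\int_{\mathbb R}Q_p(s)\,d_p(us)\,ds. \tag{B.1}$$

### B.1 Small eigenvalues

The first term of (B.1) is nonpositive, and the second is at most $-c\delta u$. By Lemma 6, $d_p$ converges uniformly to a bounded continuous function $d_2$. As $(u,\delta)\to(0,0)$, the last integral therefore tends to $d_2(0)\int Q_2=0$.

This proves the proposition for all $\lambda\le\lambda_0$ and all small $\delta$, with $\lambda_0>0$ independent of $\delta$.

### B.2 The first-order response

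On $[\lambda_0,\gamma]$, (B.1) shows that $\ell_p/\delta$ converges uniformly to a continuous function $J$. It remains to prove $J(\lambda)<0$ for $0<\lambda<1$.

From now on $u$ is evaluated at $p=2$. For $y>0$, define

$$k_\lambda(y)=\frac{\eta\lambda}{(1-\eta\lambda)y^2+\eta\lambda}=\frac{u^2}{y^2+u^2},\qquad N(y)=\alpha y+\frac\eta y.$$

We have $\int_0^\infty\frac{\log s}{s^2-1}ds=\frac{\pi^2}4$ and $\int_0^\infty\frac{\log s}{1+u^2s^2}ds=-\frac{\pi\log u}{2u}$. By partial fractions, the first two terms of (B.1) contribute

$$-\frac{\pi u}{2(1+u^2)}=\mathrm{p.v.}\!\int_0^\infty\frac{k_\lambda(y)}{y^2-1}\,dy \tag{B.2}$$

to $J$.

For the third term, we express $D$ through Cauchy laws. At $p=2$ we have $\partial_\delta f=-(\eta/x)\log|x|$. Another partial fraction expansion gives the identity of densities

$$\log|x|\;\mathcal C_1(x)=\mathrm{p.v.}\!\int_0^\infty\mathcal C_y(x)\,\frac{dy}{y^2-1}.$$

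The map $x\mapsto\alpha x-\eta(1+\epsilon)/x$ sends $\mathcal C_y$ to $\mathcal C_{N(y)+\epsilon\eta/y}$. Differentiate this statement at $\epsilon=0$ against a smooth compactly supported test function, and integrate in $y$. This gives

$$D=\mathrm{p.v.}\!\int_0^\infty\frac\eta y\,\partial_z\mathcal C_z\big|_{z=N(y)}\,\frac{dy}{y^2-1}.$$

The integral converges in the supremum norm of $dx$-densities. The operator $\mathcal L_2$ is bounded in that norm, because $f'\ge\alpha$. Also $\mathcal L_2^n\mathcal C_z=\mathcal C_{N^n(z)}$. With $\varphi(z)=\log(1+u^2/z^2)$, we obtain

$$\langle Q_2(\cdot/u),\mathcal L_2^nD\rangle=\mathrm{p.v.}\!\int_0^\infty\frac\eta y\,(\varphi\circ N^n)'(N(y))\,\frac{dy}{y^2-1}. \tag{B.3}$$

### B.3 The sign of the response

Write $y_j=N^j(y)$ and $\chi=k_\lambda/k_1$. Direct calculation gives

$$z\varphi'(z)=-2k_\lambda(z),\qquad\frac{zN'(z)}{N(z)}=1-2k_1(z),\qquad\frac{\eta}{yN(y)}=k_1(y).$$

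By the chain rule, the numerator in (B.3) equals $-k_1(y)\,\pi_{n+1}(y)\,\chi(y_{n+1})$, where

$$\pi_j(y):=2k_1(y_j)\prod_{1\le i<j}\big(1-2k_1(y_i)\big).$$

Since $\alpha\ge\frac12$, every $j\ge1$ has $y_j\ge2\sqrt{\alpha\eta}\ge\sqrt{\eta/\alpha}$. On this range $2k_1\le1$, the map $N$ is increasing, and its iterates converge monotonically to $1$. Since $k_1(1)=\eta>0$, the weights $\pi_j$ are nonnegative and sum to one.

We may sum (B.3) under the principal value. The partial sums of the numerators are bounded by one. They also converge in $C^1$ near $y=1$, because $N$ is a holomorphic contraction there. Adding (B.2) gives

$$J(\lambda)=\int_0^\infty k_1(y)\sum_{j\ge1}\pi_j(y)\,\frac{\chi(y)-\chi(y_j)}{y^2-1}\,dy. \tag{B.4}$$

For $\lambda<1$, the function

$$\chi(y)=\lambda\,\frac{\alpha y^2+\eta}{(1-\eta\lambda)y^2+\eta\lambda}$$

is strictly decreasing. If $y>1$, then $y_j<y$ for all $j\ge1$. If $y<1$, then $y_j>y$ for all $j\ge1$. The integrand of (B.4) is therefore negative for every $y\ne1$, so $J(\lambda)<0$. ∎

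## Appendix C. Typical Orbits of the Reduced Map

Fix $p<2$ close enough to $2$ that Lemma 6 and Proposition 4 apply, that $\delta\le\delta_0/2$, and that $p(1+r)>2$. Constants may now depend on $p$ and $r$.

In this appendix, $x_0\sim\mu_p$, $x_t=f^t(x_0)$, and $S_n\phi=\sum_{t<n}\phi(x_t)$.

### C.1 An envelope for the multipliers

For $0<\theta\le1$ and $z>0$, define

$$m_\theta(z):=\max_{|s|\le\theta}|1-ze^s|.$$

Then $m_\theta(z)\ge c_\theta(1+z)$ and $|\log m_\theta(z)|\le C_\theta\log(1+z)$. Moreover, $\log m_\theta$ is Lipschitz in $\log z$.

**Lemma 7.** There is $\theta>0$ such that $\langle\log m_{3\theta}(\lambda A),\mu_p\rangle\le-c\lambda^{1/p}$ for all $0<\lambda\le\gamma$.

*Proof.* With $z=\lambda A(x)$ and $\theta\le\frac13$,

$$\log m_{3\theta}(z)-\log|1-z|\le\log\big(1+6\theta z/|1-z|\big).$$

Recall that $\mu_p$ has a bounded density. On the set $\{\eta\lambda|x|^{-p}\le\frac14\}$ we have $z\le\frac34$, so the right side integrates to $O(\theta\lambda^{1/p})$. On the complement, changing variables to $z$ bounds its integral by

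$$C\lambda^{1/p}\int_{1/4}^\infty\log\Big(1+\frac{6\theta z}{|1-z|}\Big)z^{-1-1/p}\,dz.$$

The last integral tends to zero with $\theta$. Proposition 4 now gives the claim. ∎

We fix this $\theta$ for the rest of the paper.

### C.2 Exponential moments

**Lemma 8.** For each $M$ there are $q_0,C>0$ with the following property. Let $0<\lambda\le1$, and let $\phi$ be locally Lipschitz away from $0$, with $|\phi|\le M\log(1+\lambda A)$ and $|\partial_\xi\phi|\le MK$. Then, for $0<q\le q_0$ and all $n$,

$$\mathbb E\,e^{qS_n\phi}\le C\exp\!\big(nq\langle\phi,\mu_p\rangle+Cnq^2\lambda^{1/p}\big).$$

*Proof.* Put $\psi=e^{q\phi}-1$. For small $q_0$,

$$|\psi|\le Cq(1+K)^{1/4},\qquad|\partial_\xi\psi|\le Cq(1+K)^{5/4}.$$

By (A.2), (A.3) and $1+K\le CE$,

$$\|\mathcal L_p(\psi h)\|\le Cq\int W\big(|\partial_\xi h|+(1+K)^{1/2}|h|\big)\,d\xi\le Cq\|h\|.$$

Thus the operator $\mathcal Th:=\mathcal L_p(e^{q\phi}h)$ is within $Cq$ of $\mathcal L_p$ in norm, uniformly in $\lambda$ and $\phi$.

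By Lemma 6, $1$ is a simple eigenvalue of $\mathcal L_p$, and the rest of its spectrum lies in a disc of radius less than one. Take Riesz projections along fixed contours. For small $q$, they show that $\mathcal T$ has a simple real eigenvalue $\Lambda=1+O(q)$, with an eigenvector $h_q=\mu_p+O(q)$ of mass one, and that $\|\mathcal T^n\|\le C\Lambda^n$. Taking masses in the eigenvalue equation gives $\Lambda=1+\langle\psi,h_q\rangle$.

Use $\log(1+\lambda A)\le\lambda+\log(1+\lambda|x|^{-p})$ and rescale $x$ by $\lambda^{1/p}$. This gives

$$\int(|\phi|+\phi^2)\,e^{q|\phi|}\,W^{-1}d\xi\le C\lambda^{1/p}.$$

Since $|h|\le\|h\|/W$ for every $h\in\mathcal B$, we conclude that $\Lambda=1+q\langle\phi,\mu_p\rangle+O(q^2\lambda^{1/p})$. Finally, $\mathbb E\,e^{qS_n\phi}$ is the mass of $\mathcal T^n\mu_p$. ∎

### C.3 Good initial points

Put $n_t=(t+2)\log^2(t+2)$.

**Lemma 9.** There are $c_1,C_1>0$ such that, for Lebesgue-almost every $x_0$, the following hold for some finite $R\ge1$:

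$$\prod_{s<t}m_{2\theta}(\lambda A(x_s))\le R\log^{C_1}(e/\lambda)\,e^{-c_1t\lambda^{1/p}}\qquad(t\ge0,\ 0<\lambda\le\gamma), \tag{C.1}$$

$$\sum_{t\ge0}(n_t|x_t|)^{-p}\le R, \tag{C.2}$$

$$\min_{t/2\le s<t}|x_s|\le t^{-1}\log^2t\qquad(t\ge R). \tag{C.3}$$

*Proof.* The density of $\mu_p$ is positive, so it suffices to argue $\mu_p$-almost surely.

For (C.1), let $\phi_\lambda=\log m_{3\theta}(\lambda A)$ and $n=\lceil\lambda^{-1/p}\rceil$. For a fixed small $q$, Lemmas 7 and 8 give

$$\mathbb E\,e^{qS_{jn}\phi_\lambda}\le Ce^{-cj},\qquad\mathbb E\,e^{qS_n\phi_\lambda^+}\le C.$$

If $jn\le t<(j+1)n$, then $S_t\phi_\lambda\le S_{jn}\phi_\lambda+(S_n\phi_\lambda^+)\circ f^{jn}$. Apply Cauchy–Schwarz and stationarity, and sum over $j$. For small $c_1$, this gives

$$\mathbb E\,Z_\lambda\le C,\qquad Z_\lambda:=\sup_t\exp\!\Big(\frac q2\big(S_t\phi_\lambda+c_1t\lambda^{1/p}\big)\Big),$$

uniformly in $\lambda$.

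On the grid $\lambda_j=\gamma e^{-j\theta}$, the sum $\sum_j(1+j)^{-2}Z_{\lambda_j}$ is therefore finite almost surely. Each $\lambda\le\gamma$ lies in some interval $[\lambda_{j+1},\lambda_j]$, and then $m_{2\theta}(\lambda A)\le m_{3\theta}(\lambda_jA)$. This proves (C.1), with $C_1=4/q$.

For (C.2), the bounded density gives $\mathbb E\min\{1,(n_t|x_t|)^{-p}\}\le C/n_t$, which is summable. Almost surely no $x_t$ vanishes, so the untruncated series also converges.

For (C.3), apply Lemma 8 to $\phi=-(1-|x|/\epsilon)_+$ with $\lambda=\epsilon^p$. Here $\langle\phi,\mu_p\rangle\le-c\epsilon$. The probability of avoiding $[-\epsilon,\epsilon]$ for $n$ given consecutive steps is therefore at most $Ce^{-cn\epsilon}$. Take $\epsilon=t^{-1}\log^2t$ and apply Borel–Cantelli. ∎

Let $\mathcal G_R$ be the set of initial points that satisfy (C.1)–(C.3) with a given $R$.

## Appendix D. The Coupled Dynamics: Proof of Theorem 1

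Let $\nu$ be the spectral measure of $(g^0-g^0_{\rm top})/\|g^0_{\rm top}\|$. It does not depend on $G$, and it satisfies $\nu([0,\lambda])\le\varepsilon\lambda^{1+r}$.

Let $x_t$ be the coordinate of $g^t/G$ in the direction of $g^0_{\rm top}$. The iteration (1) is exactly

$$x_{t+1}=(1-\eta_t)x_t,\qquad\eta_t=\eta+\eta|x_t|^{-p}(1+\omega_t)^{-p/2}, \tag{D.1}$$

where

$$\omega_t=\rho_t/x_t^2,\qquad\rho_t:=x_0^2\int P_t^2\,d\nu.$$

For $\varepsilon\le1$, the allowed thresholds correspond to values of $x_0$ in $I=[\frac14,1]$. The ratio $G/\|g^0\|$ is a $16$-Lipschitz function of $x_0$. It therefore suffices to make the exceptional set of $x_0\in I$ small.

We first truncate the feedback. Next we match each truncated orbit with an orbit of the reduced map. Finally we show that, for most $x_0$, the truncation is never used.

### D.1 A truncated system

Fix a small $\omega_*>0$. Constants in Sections D.1 and D.2 do not depend on $\omega_*$, on $\nu$, or on time. Define

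$$\bar\rho_t=x_0^2\int\prod_{s<t}m_\theta(\lambda\eta_s)^2\,d\nu\ \ge\rho_t,\qquad M_t=\max\{x_t^2,\ \bar\rho_t/\omega_*\}.$$

The truncated system is (D.1) with $\omega_t:=\rho_t/M_t$. Put $\bar\omega_t:=\bar\rho_t/M_t$, so that $\omega_t\le\bar\omega_t\le\omega_*$. The truncated system agrees with the true one for as long as $\bar\rho_t/x_t^2\le\omega_*$.

From now on, $x_t$ denotes the truncated orbit and $\xi_t=\operatorname{arsinh}x_t$. A dot denotes $d/dx_0$. Where $x_0,\dots,x_t$ are nonzero, all quantities up to $x_{t+1}$ are locally Lipschitz in $x_0$.

**Lemma 10.** For small $\omega_*$, almost everywhere on this set,

$$\dot\xi_{t+1}\ge(1+c_0K(x_t))\,\dot\xi_t>0,\qquad|\dot\omega_t|\le\dot x_t/|x_t|,\qquad\dot x_{t+1}=f'(x_t)\,(1+O(\bar\omega_t))\,\dot x_t.$$

*Proof.* Assume the first two bounds for all $s<t$. The second gives $|\dot\eta_s|/\eta_s\le CK(x_s)\dot\xi_s$. By the first, this is at most $C(\dot\xi_{s+1}-\dot\xi_s)$. Telescoping gives

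$$\frac1{x_0}+\sum_{s<t}\frac{|\dot\eta_s|}{\eta_s}\le C\dot\xi_t\le C\frac{\dot x_t}{|x_t|}.$$

Recall that $z\le Cm_\theta(z)$ and that $\log m_\theta$ is Lipschitz in $\log z$. Differentiating the products yields

$$|\dot\rho_t|+|\dot{\bar\rho}_t|\le C\bar\rho_t\,\frac{\dot x_t}{|x_t|},\qquad\text{and hence}\qquad|\dot\omega_t|\le C\bar\omega_t\,\frac{\dot x_t}{|x_t|}.$$

For small $\omega_*$, this proves the second bound at time $t$. Differentiating (D.1) now gives

$$\dot x_{t+1}=\big(\alpha+\eta(p-1)|x_t|^{-p}(1+O(\bar\omega_t))\big)\,\dot x_t,$$

which implies the third bound. The first follows from Lemma 5, with $\sigma_1=(p-1)(1+O(\bar\omega_t))$ and $\sigma_2=(1+\omega_t)^{-p/2}$. ∎

In particular, $x_t$ is strictly increasing between consecutive zeros of the earlier iterates. By induction, it has finitely many zeros in $I$.

### D.2 Shadowing by the reduced map

Fix a horizon $n$, and suppose $x_0,\dots,x_{n-1}\ne0$. Put $\tilde x_n=x_n$. Going backward, let $\tilde x_t$ be the preimage of $\tilde x_{t+1}$ under $f$ that has the same sign as $x_t$. Then $(\tilde x_t)$ is an exact orbit of the reduced map. Define $\Phi_n(x_0):=\tilde x_0$.

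**Lemma 11.** For small $\omega_*$ and all $t<n$,

$$|\log(x_t/\tilde x_t)|+|\log(\eta_t/A(\tilde x_t))|\le C\omega_*. \tag{D.2}$$

The map $\Phi_n$ extends to an increasing, absolutely continuous function on $I$. Almost everywhere,

$$\dot\Phi_n\le\exp\Big(C\sum_{t<n}\bar\omega_t\Big). \tag{D.3}$$

*Proof.* Put

$$\Delta_t=|\xi_t-\tilde\xi_t|,\qquad V_t=\Big|\int_{\xi_t}^{\tilde\xi_t}K\,d\xi\Big|,\qquad K_t^*=\min\{1,K(x_t)\}.$$

For $\sigma$ near $1$, the $\sigma$-derivative of $\operatorname{arsinh}\big(x(\alpha-\eta\sigma|x|^{-p})\big)$ is $O(\min\{1,K(x)\})$. Hence $|F(\xi_t)-\xi_{t+1}|\le CK_t^*\bar\omega_t$. The points $\xi_t$ and $\tilde\xi_t$ lie on the same half-line, where $E\ge1+c_0K$. Therefore

$$\Delta_t+c_0V_t\le\Delta_{t+1}+CK_t^*\bar\omega_t. \tag{D.4}$$

The function $\min\{1,K\}$ varies by a bounded factor over unit intervals in $\xi$. So $V_t\ge cK_t^*\min\{\Delta_t,1\}$. Choose a large constant $M$, and take $\omega_*\le1/M$. By (D.4), the inequality $\Delta_t>M\omega_*$ then forces $\Delta_t\le\Delta_{t+1}$.

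Since $\Delta_n=0$, backward induction gives $\Delta_t\le M\omega_*$ for all $t$. Then (D.4) gives $V_t\le C\omega_*$, and (A.1) gives (D.2).

Summing (D.4) gives $\sum_{t<n}V_t\le C\sum_{t<n}\bar\omega_t$. By Lemma 10,

$$\dot\Phi_n=\prod_{t<n}\frac{f'(x_t)}{f'(\tilde x_t)}\,\big(1+O(\bar\omega_t)\big)>0.$$

By (A.1), the logarithm of each ratio is $O(V_t)$. This proves (D.3).

It remains to consider the finitely many points where some $x_s$ with $s<n$ vanishes. Take the first such $s$. Near that point the earlier signs are constant, so $\tilde x_0$ is a fixed continuous function of $\tilde x_s$. By (D.2), $\tilde x_s\to0$ from both sides. Thus $\Phi_n$ extends continuously. It is monotone and locally Lipschitz outside a finite set, hence absolutely continuous. ∎

### D.3 Removing the truncation

Take $\omega_*$ small enough that the right side of (D.2) is at most $\theta$. Suppose that $\Phi_n(x_0)\in\mathcal G_R$. By (D.2),

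$$m_\theta(\lambda\eta_s)\le m_{2\theta}(\lambda A(\tilde x_s))\qquad(s<n).$$

Apply (C.1) and sum over dyadic bands of $\lambda$. For $t<n$, this gives

$$\bar\rho_t\le CR^2\varepsilon\,(t+2)^{-p(1+r)}\log^{2C_1}(t+2)\le CR^2\varepsilon\,n_t^{-2}.$$

The last step uses $p(1+r)>2$. By (D.2) and (C.2),

$$\sum_{t<n}\frac{\bar\rho_t}{x_t^2}\le CR^2\varepsilon\sum_{t}(n_t|\tilde x_t|)^{-2}\le CR^4\varepsilon.$$

Choose $\varepsilon$ so that $CR^4\varepsilon\le\omega_*$. The truncation is then never used before time $n$, so the orbit is a true orbit of (1). Moreover, (D.3) gives $\dot\Phi_n(x_0)\le e^{C\omega_*}$.

Through (D.2), all three conclusions of Theorem 1 hold up to time $n$, with constants independent of $n$:

- (C.1) gives part 1.
- (C.2) gives $\tau_t\le C(t+Rn_t^p)$, which is the upper bound in part 2.
- (C.3) gives part 3. It also gives one step of size at least $c\,(t/\log^2t)^p$, which is the lower bound in part 2.

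Let $I_n\subset I$ be the set of $x_0$ whose true orbit satisfies these conclusions up to time $n$. It contains $\Phi_n^{-1}(\mathcal G_R)$, up to a finite set. By (D.2), $\Phi_n$ moves points by at most $C\omega_*$. Being continuous, its image covers all of $I$ except a set of measure $C\omega_*$. Changing variables gives

$$|I_n|\ \ge\ e^{-C\omega_*}\big(|\mathcal G_R\cap I|-C\omega_*\big).$$

The sets $I_n$ decrease with $n$, so their intersection satisfies the same bound. By Lemma 9, $|\mathcal G_R\cap I|\to|I|$ as $R\to\infty$.

Choose $\omega_*$ small and $R$ large so that the complement of this intersection has measure at most $\varsigma/16$. Then choose $\varepsilon$ as above. This proves Theorem 1. ∎
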